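\documentclass[twoside,a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand*{\remaend}{\hfill$\diamond$}
\newcommand*{\N}{\mathbb{N}}
\newcommand*{\Z}{\mathbb{Z}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\Jc}{\mathbb{I}}
\newcommand*{\cS}{\mathcal{S}}
\newcommand*{\cP}{\mathcal{P}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\defined}{\triangleq}
\newcommand*{\MIN}{\textup{\textsf{MIN}}}
\renewcommand*{\epsilon}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\begin{document}

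\title[Threshold Stability and Mixing]{Threshold-Stable Pareto Processes and Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With a view to dynamic peaks-over-threshold models, we study stationary sequences with generalized Pareto marginals whose whole law is unchanged when the threshold is raised and the remaining excesses are rescaled.
After standardization of the marginals, these are exactly the high-threshold limits of exceedance sequences.
We prove that if such a sequence is ergodic, and its sample minimum approaches the threshold at rate $1/n$, then up to a finite period it is mixing of all orders in the sense of ergodic theory.
No Markov or regenerative structure is assumed.
The rate is optimal: for every slower rate there is an ergodic example with no finite period.
Mixing cluster models are dense among all threshold-stable laws, yet the generic law is weakly mixing and not mixing.
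Finally, we derive a sufficient condition for mixing in terms of pairs of small excesses, and we recover the recently established mixing of the BCZ map as a special case.
\end{abstract}

\maketitle

%-------------------------------------------------------------------
\section{Introduction}
%-------------------------------------------------------------------

\paragraph{\textit{Motivation: Dynamic GPD Models.}}
\citet{DKRS} model fund redemptions by listing features of the data and building processes that reproduce them.
Their list begins with invariance of the exceedances under an increase of the threshold (\textsf{DF1}) and stationarity (\textsf{DF2}).
From \textsf{DF1} they obtain the generalized Pareto distribution (GPD) as the marginal law.
Finding no canonical choice for the dynamics, they specify a Markov recursion, and they base their inference on its mixing properties.

We ask what the two features imply about serial dependence when no recursion is specified.
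For this purpose we impose \textsf{DF1} on the whole sequence of exceedances.
We call a stationary sequence \emph{threshold-stable} if deleting the values below a higher threshold and rescaling the remaining excesses restores its law.
This property stands to time series as the GPD stands to a single observation in the theorem of \citet{BdH} and \citet{Pickands}: it characterizes the possible limits (Proposition~\ref{prop:limits}).

\medskip
\paragraph{\textit{Threshold Stability and Mixing.}}
The answer depends on the \emph{smallest} excesses.
Let $M_n$ be the least of $n$ consecutive excesses, that is, the error made when the threshold is estimated by the sample minimum.
For independent data $M_n$ is of order $1/n$.
We prove the following.
\begin{enumerate}
\item[(a)] An ergodic threshold-stable sequence for which $\{nM_n\}$ is tight is mixing of all orders, up to a finite period (Theorem~\ref{thm:main}).
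\item[(b)] The rate cannot be relaxed. For any $a_n\to\infty$ there is an ergodic threshold-stable sequence with $P(nM_n>a_n)\to0$ for which the conclusion of (a) fails (Theorem~\ref{thm:sharp}).
\item[(c)] Every threshold-stable law is a weak limit of mixing ones made of independent clusters (Theorem~\ref{thm:dense}). Nevertheless, the generic threshold-stable law is weakly mixing and not mixing (Theorem~\ref{thm:generic}).
\end{enumerate}
Mixing is meant in the sense of ergodic theory.
It cannot be replaced by $\alpha$-mixing, since (a) covers a process that is determined by two consecutive values.

The mechanism behind (a) is as follows.
Raising the threshold by $c/n$ hardly changes the path near a given time, but it deletes about $c$ of the next $n$ values.
Hence the correlation at lag $n$ nearly equals a correlation at a randomly displaced lag.
Tightness of $\{nM_n\}$ ensures that the displacement runs through sufficiently many integers as $c$ varies.
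This turns decay of correlations on average into decay along all lags.

\medskip
\paragraph{\textit{Related Work.}}
The Pareto processes of \citet{FdH} and \citet{DR} describe a random function on a fixed index set, given that it is large.
Here the index set is thinned, and no independence between different extreme episodes is assumed.
Under weak dependence conditions, exceedances have Poisson cluster limits; see \citet{Mori}, \citet{Hsing} and, for the order within clusters, \citet{BPS}.
The cluster models of Section~\ref{sec:cluster} are limits of this classical kind.
Other limits arise under long-range dependence \citep{OTV}.
For max-stable processes, ergodicity and mixing were characterized by \citet{Stoev} and \citet{KS}.
Their arguments rest on max-infinite divisibility, which is not available here.

The closest precedent concerns one transformation from number theory, the BCZ map of \citet{BCZ}.
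\citet{AC} showed that it is ergodic and conjugate to a continuum of its own induced maps.
\citet{CQ} used this self-similarity to prove weak mixing, and \citet{ABB} proved mixing.
We owe the comparison with induced maps to Cheung and Quas, and the idea of averaging along a sheared curve to \citet{Marcus}.
Theorem~\ref{thm:main} requires no lattice or underlying flow, and (b) shows that its hypothesis has the best possible rate.
A recent preprint \citep{OpenAI} asserts that mixing always implies mixing of all orders; our proof treats all orders directly and does not use it.
Statement (c) is an analog, within the threshold-stable class, of the category theorems of \citet{Halmos}, \citet{Rokhlin} and \citet{Parth}.

\medskip
\paragraph{\textit{Organization of the Article.}}
Section~\ref{sec:features} formalizes the data features, and Section~\ref{sec:cluster} treats cluster models.
The main theorem is proved in Section~\ref{sec:mixing}, which relies only on Section~\ref{sec:features}.
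Section~\ref{sec:rate} contains the counterexamples, and Section~\ref{sec:appl} the application.
We close with Section~\ref{sec:concl}.

%-------------------------------------------------------------------
\section{Data Features of Exceedance Sequences}\label{sec:features}
%-------------------------------------------------------------------

\paragraph{\textit{GPD Marginals.}}
If $Z_t$ has the GPD $G$ with shape $\xi$ and scale $\sigma$, then $X_t\defined-\log(1-G(Z_t))$ is standard exponential.
The rescaled excess $(Z_t-z)\sigma/(\sigma+\xi z)$ corresponds to $X_t-u$, where $u=-\log(1-G(z))$.
We therefore work on the exponential scale, and all results hold for every $\xi$ and $\sigma$.

Let $X=\{X_t\}_{t\in\Z}$ be the coordinate process on $(0,\infty)^\Z$, and let $T$ be the shift, $(TX)_t=X_{t+1}$.
Let $\cP$ be the set of stationary laws with standard exponential marginals.
It is compact and metrizable under weak convergence.
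A function is \emph{local} if it depends on finitely many coordinates.

\medskip
\paragraph{\textit{Raising the Threshold.}}
For $P\in\cP$ and $u\ge0$ put $P^u\defined P(\,\cdot\mid X_0>u)$, with expectation $\E^u$.
By Poincar\'e recurrence, the times $t$ with $X_t>u$ form, $P^u$-a.s., a two-sided sequence
\[
\dots<\tau_u(-1)<\tau_u(0)=0<\tau_u(1)<\dots
\]
Define $(R_uX)_n\defined X_{\tau_u(n)}-u$.
The map $X\mapsto T^{\tau_u(n)}X$ is the $n$-th power of the first return map to $\{X_0>u\}$. Thus
\begin{equation}\label{eq:induce}
T^nR_uX=R_uT^{\tau_u(n)}X,\qquad T^{\tau_u(n)}\text{ preserves }P^u,
\end{equation}
and Kac's lemma gives $\E^u|\tau_u(n)|\le|n|e^u$.
The law $\cR_uP$ of $R_uX$ under $P^u$ belongs to $\cP$, and $\cR_v\cR_u=\cR_{u+v}$.

\begin{definition}[Threshold Stability]
A law $P\in\cP$ is \emph{threshold-stable} if $\cR_uP=P$ for all $u\ge0$.
We write $\cS$ for the set of these laws.
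\end{definition}

\begin{proposition}\label{prop:limits}
The set $\cS$ is compact.
It consists exactly of the weak limits $\lim_{u\to\infty}\cR_uP_0$, taken over those $P_0\in\cP$ for which the limit exists.
\end{proposition}
\begin{proof}
Let $f$ be a bounded continuous function of $X_{-m},\dots,X_m$.
Put $F\defined f\circ R_u$ if $X_0>u$ and there are at least $m$ exceedances of $u$ on each side of $0$, and $F\defined0$ otherwise.
Then $F$ is continuous at every path with $X_0<u$, and at every path that avoids the value $u$ and exceeds it at least $m$ times on each side.
These paths have full measure under every law in $\cP$, so $\cR_u$ is continuous on $\cP$.
Hence $\cS$ is closed.
If $\cR_uP_0\to P$, then $\cR_vP=\lim_u\cR_{u+v}P_0=P$.
For the converse take $P_0=P$.
\end{proof}

\paragraph{\textit{The Sample Minimum.}}
Put
\[
M_n\defined\min\{X_1,\dots,X_n\},\qquad S(n,u)\defined\#\{1\le t\le n: X_t\le u\}.
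\]
We often use that $\E S(n,u)\le nu$.

\begin{definition}
A law $P\in\cP$ has the feature \MIN{} if $\{nM_n\}$ is tight, that is, if $\sup_nP(nM_n>c)\to0$ as $c\to\infty$.
\end{definition}

\paragraph{\textit{Notions from Ergodic Theory.}}
A stationary law is \emph{mixing of all orders} if, for all $k$ and all bounded measurable $f_1,\dots,f_k$,
\[
\E\prod_{j=1}^kf_j\circ T^{n_j}\longrightarrow\prod_{j=1}^k\E f_j\quad\text{as }\min_j(n_{j+1}-n_j)\to\infty.
\]
It is \emph{mixing} if this holds for $k=2$.
An \emph{eigenfunction} with eigenvalue $\lambda$ is a nonzero $h\in L^2$ with $h\circ T=\lambda h$.
The law is \emph{weakly mixing} if all eigenfunctions are constant.

We use two standard facts; see \citet{Petersen}.
For an ergodic law the eigenvalues are simple and form a group, and eigenfunctions have constant modulus.
If $f\in L^2$ is orthogonal to all eigenfunctions, then
\begin{equation}\label{eq:KvN}
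\frac1H\sum_{m=1}^H\bigl|\E[g\cdot f\circ T^m]\bigr|\longrightarrow0\quad\text{for every }g\in L^2.
\end{equation}

%-------------------------------------------------------------------
\section{Cluster Models Matching the Data Features}\label{sec:cluster}
%-------------------------------------------------------------------

\subsection{The Cluster Model}

A \emph{word} is a finite sequence of real numbers, called its letters.
For $v\in\R$, the word $r_vw$ is obtained from $w$ by deleting the letters $\le v$ and subtracting $v$ from the others.
A \emph{shape} is a random nonempty word $V$ whose length and letters are bounded by constants.
It defines a measure on nonempty words,
\[
\nu(B)\defined\int_\R e^v\,P(r_vV\in B)\,dv,
\]
of total mass $\E e^{\max V}$.
Let $\bar\nu$ be the normalized measure.

\begin{definition}[Cluster Model]
Choose a word $w$ and a position $j$ in it, giving each pair $(w,j)$ a weight proportional to $\nu(dw)$.
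Place $w$ so that its $j$-th letter is at time $0$, and continue on both sides with independent words of law $\bar\nu$.
The law $Q_V$ of the resulting sequence is the \emph{cluster model} with shape $V$.
We call the words \emph{clusters}, and we put $\vartheta\defined j-1$.
\end{definition}

A one-letter shape gives independent shocks.
The shape $(\delta,2\delta,\dots,\ell\delta)$ with $\delta>0$ gives deterministic build-ups.
A random choice between the two produces both regimes observed by \citet{DKRS}.

\begin{proposition}\label{prop:cluster}
Every cluster model is threshold-stable and ergodic, and it satisfies \MIN.
Threshold stability holds jointly for the sequence and its division into clusters.
If clusters of length one have positive probability, the model is mixing.
\end{proposition}
\begin{proof}
The current cluster and the position within it form a stationary Markov chain that regenerates at the end of each cluster.
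Such a chain is ergodic, and it is mixing if it is aperiodic.

For $u\ge0$ we have $r_ur_v=r_{u+v}$.
So the image of $\nu$ under $r_u$, restricted to nonempty words, is $e^{-u}\nu$.
The positions $j$ with $w_j>u$ correspond bijectively to the positions in $r_uw$.
Hence $Q_V(X_0>u)=e^{-u}$, and given $X_0>u$, the image of the pair $(w,j)$ has the original law of that pair.
The nonempty images of the other clusters are again independent with law $\bar\nu$.
This proves threshold stability.

Let $\ell$ bound the length of $V$.
The expected number of letters of a $\bar\nu$-cluster in a set $B$ is $Q_V(X_0\in B)$ times the mean length. Therefore
\begin{equation}\label{eq:letter}
\bar\nu(\text{some letter lies in }B)\ge Q_V(X_0\in B)/\ell.
\end{equation}
The values $X_1,\dots,X_n$ include the first $\lfloor n/\ell\rfloor-1$ clusters after the one at the origin.
Taking $B=(0,c/n]$ gives $\limsup_nQ_V(nM_n>c)\le e^{-c/\ell^2}$, and \MIN{} follows.
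\end{proof}

\subsection{Approximation by Cluster Models}

Fix $P\in\cS$, integers $L,q\ge1$ and a cap $A>1$.
Let $W$ be one of the following random words:
\begin{enumerate}
\item[(i)] $(X_1,\dots,X_L)$, where $X\sim P$;
\item[(ii)] the concatenation of $L$ independent clusters, if $P$ is a cluster model.
\end{enumerate}
Let $V$ consist of $q$ identical copies of $W\wedge A$, the minimum being taken letter by letter.

\begin{lemma}\label{lem:couple}
There is a coupling of $Y\sim P$ and $Y'\sim Q_V$ such that, for all $m\in\N$ and $0<b<A$,
\begin{equation}\label{eq:couple}
P\bigl(Y'_t\wedge b\ne Y_t\wedge b\text{ for some }|t|\le m\bigr)\le\frac{b+1}{A+1}+\frac{2me^A}{L}.
\end{equation}
Suppose, in case \textup{(ii)}, that within each cluster of $P$ every value has a multiplicity divisible by $p$.
Then the coupling can include the positions $\vartheta$ of $Y$ and $\vartheta'$ of $Y'$ so that $P(\vartheta'\not\equiv\vartheta\bmod p)\le1/(A+1)$.
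\end{lemma}
\begin{proof}
Let $X\sim P$, and let $i$ be independent and uniform on $\{1,\dots,L\}$.
In case (i) put $I\defined\{1-i,\dots,L-i\}$.
In case (ii) let $I$ be the set of times covered by the cluster at the origin, the $i-1$ clusters before it and the $L-i$ clusters after it.
In both cases $(X_t)_{t\in I}$, with time $0$ marked, is a length-biased copy of $W$ with a uniformly marked position.
Moreover $P(t\notin I\mid X)\le|t|/L$.

By the definition of $\nu$, the cluster of $Y'$ at the origin is obtained as follows.
Choose $(v,X)$ with weight proportional to $\Jc(X_0\wedge A>v)\,e^v\,dv\,dP$.
Apply $r_v$ to $(X_t\wedge A)_{t\in I}$, repeat the result $q$ times, and put the origin at the marked letter of a uniformly chosen copy.
The density of $v$ is $\min\{e^v,1\}/(A+1)$ on $(-\infty,A)$.

Given $v<0$ we have $X\sim P$, and we put $Y\defined X$.
Given $v\ge0$ we have $X\sim P^v$, and we put $Y\defined R_vX$.
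Threshold stability gives $Y\sim P$.
For $v\ge0$,
\[
Y'_t=Y_t\wedge(A-v)\quad\text{whenever }\tau_v(t)\in I.
\]
Now $P(v\notin[0,A-b])=(b+1)/(A+1)$ and $\E^v|\tau_v(\pm m)|\le me^A$, which proves \eqref{eq:couple}.

Under the additional hypothesis, the number of letters above $v$ in each cluster of $X$ is divisible by $p$.
For $v\ge0$ the difference $\vartheta'-\vartheta$ is a sum of such numbers.
\end{proof}

Taking $b=\sqrt A$ in \eqref{eq:couple}, we obtain for each $m$
\begin{equation}\label{eq:close}
\lim_{A\to\infty}\limsup_{L\to\infty}\ \sup_q\ P\bigl(Y'_t\ne Y_t\text{ for some }|t|\le m\bigr)=0.
\end{equation}

\begin{theorem}\label{thm:dense}
The mixing cluster models are dense in $\cS$.
\end{theorem}
\begin{proof}
Cluster models are dense by \eqref{eq:close} in case (i).
Given a shape $V$, replace it by the one-letter word $(0)$ with probability $\epsilon>0$.
The new model is mixing by Proposition~\ref{prop:cluster}.
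As $\epsilon\to0$, its measure $\nu$ converges in total variation and the lengths stay bounded, so the model converges to $Q_V$.
\end{proof}

In the feature-based approach of \citet{Davies}, as used by \citet{DKRS}, data features are weakly continuous functionals of the law.
By Theorem~\ref{thm:dense}, any finite list of such features of a threshold-stable law can be matched, to any precision, by a cluster model.

%-------------------------------------------------------------------
\section{Mixing of Threshold-Stable Processes}\label{sec:mixing}
%-------------------------------------------------------------------

Repeating each value of an independent sequence $d$ times gives a cluster model with period $d$.
Under \MIN, a finite period is the only way in which an ergodic law in $\cS$ can fail to mix.

\begin{theorem}\label{thm:main}
Let $P$ be threshold-stable and ergodic, and assume \MIN.
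Then there are $d\in\N$ and a partition of the path space into sets $K_0,\dots,K_{d-1}$, permuted cyclically by $T$ up to null sets, with the following properties.
\begin{enumerate}
\item[(a)] Let $\pi$ denote conditional expectation given this partition.
For all $k\in\N$ and all bounded measurable $f_1,\dots,f_k$,
\begin{equation}\label{eq:main}
\E\prod_{j=1}^kf_j\circ T^{n_j}-\E\prod_{j=1}^k(\pi f_j)\circ T^{n_j}\longrightarrow0
\end{equation}
as $\min_j(n_{j+1}-n_j)\to\infty$.
\item[(b)] The period $d$ divides every $m\ge1$ such that
\begin{equation}\label{eq:m}
\limsup_{n\to\infty}P\bigl(S(n,c/n)=m\bigr)>0\quad\text{for some }c>0.
\end{equation}
\end{enumerate}
In particular, $P$ is mixing of all orders if \eqref{eq:m} holds for $m=1$, or if all positive powers of $T$ are ergodic.
\end{theorem}

The proof takes four lemmas, in which we assume the hypotheses of the theorem.

\subsection{Displacing the Lags}

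\begin{lemma}\label{lem:shear}
Let $f_1,\dots,f_k$ be bounded and measurable, and let $C>0$.
As $N\to\infty$,
\[
\E\prod_{j=1}^kf_j(T^{n_j}X)=\E\prod_{j=1}^kf_j\bigl(T^{n_j+S(n_j,c/N)}X\bigr)+o(1),
\]
uniformly in $0\le n_1,\dots,n_k\le N$ and $0\le c\le C$.
\end{lemma}
\begin{proof}
We first show that, for bounded measurable $f$,
\begin{equation}\label{eq:cont}
\E^u|f\circ R_u-f|\longrightarrow0\quad\text{as }u\downarrow0.
\end{equation}
With probability tending to one, $R_u$ deletes none of $X_{-m},\dots,X_m$ and merely subtracts $u$ from them.
This gives \eqref{eq:cont} for bounded, uniformly continuous local functions.
These are dense in $L^1(P)$.
The general case follows, because $\E^u|f\circ R_u|=\E|f|$ and $\E^u|f|\le e^u\E|f|$.

Put $u=c/N$. By threshold stability, \eqref{eq:induce} and \eqref{eq:cont},
\begin{align*}
\E\prod_jf_j(T^{n_j}X)&=\E^u\prod_jf_j\bigl(R_uT^{\tau_u(n_j)}X\bigr)\\
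&=\E^u\prod_jf_j\bigl(T^{\tau_u(n_j)}X\bigr)+o(1).
\end{align*}
On $\{X_0>u\}$ we have $\tau_u(n)=n+S(n,u)$, unless $X_t\le u$ for some $n<t\le n+S(n,u)$.
For $n\le N$, the probability of this exception is at most
\[
P\bigl(S(n,u)>\sqrt N\bigr)+u\sqrt N\le2C/\sqrt N.
\]
Finally, $P^u\to P$ in total variation.
\end{proof}

\subsection{The Period}

\begin{lemma}\label{lem:period}
The eigenvalues of $T$ are the $d$-th roots of unity for some $d\in\N$, and $d$ divides every $m\ge1$ that satisfies \eqref{eq:m}.
\end{lemma}
\begin{proof}
Let $h\circ T=\lambda h$ with $|h|=1$.
Apply Lemma~\ref{lem:shear} to $\bar h$ and $h$ at the times $0$ and $N$.
This gives $\E\lambda^{S(N,c/N)}\to1$, so $\lambda^{S(N,c/N)}\to1$ in probability.
Hence $\lambda^m=1$ for every $m$ that satisfies \eqref{eq:m}.

Such an $m\ge1$ exists.
Indeed, by \MIN{} there is $c$ with $P(S(N,c/N)\ge1)\ge1/2$ for all $N$, while $P(S(N,c/N)>4c)\le1/4$ by Markov's inequality.
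So the group of eigenvalues is finite, and both claims follow.
\end{proof}

Take an eigenfunction $h$ with eigenvalue $\exp(2\pi\mathrm{i}/d)$, scaled so that $h^d=1$.
Its level sets form the partition $K_0,\dots,K_{d-1}$, and each has probability $1/d$.
The operator $\pi$ is the projection onto the span of all eigenfunctions, and it commutes with $T$.
This proves Theorem~\ref{thm:main}(b).

For real $f$ with $|f|\le1$ define
\[
\psi_f(m)\defined\|\pi(f\cdot f\circ T^m)\|_\infty=d\,\max_i\bigl|\E[\Jc_{K_i}f\cdot f\circ T^m]\bigr|,\qquad m\in\Z.
\]
Then $0\le\psi_f\le1$ and $\|\pi(f\circ T^a\cdot f\circ T^b)\|_\infty=\psi_f(a-b)=\psi_f(b-a)$.
By \eqref{eq:KvN},
\begin{equation}\label{eq:psi}
\frac1H\sum_{|m|\le H}\psi_f(m)\longrightarrow0\quad\text{if }\pi f=0.
\end{equation}

\subsection{Spread of the Displacement}

By \eqref{eq:psi}, the lags at which $\psi_f$ is large have density zero.
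We now show that the displacement spends little time at such lags.

\begin{lemma}\label{lem:spread}
Let $f$ be real with $|f|\le1$ and $\pi f=0$.
Let $N\to\infty$ and $N/2\le n\le N$, and write $S_c\defined S(n,c/N)$. Then
\[
\lim_{C\to\infty}\limsup_{N\to\infty}\frac1{C^2}\int_0^C\!\!\int_0^C\E\,\psi_f(S_c-S_{c'})\,dc\,dc'=0.
\]
\end{lemma}
\begin{proof}
Fix $\epsilon>0$.
By \MIN{} there is $L$ with $P(mM_m>L/4)\le\epsilon$ for all $m$.
We claim that, for each fixed $c\ge0$,
\begin{equation}\label{eq:flat}
P(S_{c+L}=S_c)\le\epsilon+o(1).
\end{equation}
Put $u=c/N$ and $m=\lceil N/4\rceil$.
With probability tending to one, $X_0>u$ and $S_c\le N/8$.
For $N\ge8$, the values $(R_uX)_1,\dots,(R_uX)_m$ then come from $X_1,\dots,X_n$.
If also $S_{c+L}=S_c$, they all exceed $L/N\ge L/(4m)$.
Since $R_uX$ has law $P$ under $P^u$, \eqref{eq:flat} follows.

Cover $[0,C]$ by the cells $[iL,(i+1)L]$, $0\le i<\lceil C/L\rceil$.
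Let $F$ be the union of those cells on which $c\mapsto S_c$ is constant.
By \eqref{eq:flat}, its length satisfies $\E|F|\le\epsilon(C+L)+o(1)$.
Each level set of the monotone function $c\mapsto S_c$ is an interval, so its intersection with $[0,C]\setminus F$ has length at most $2L$.
Hence, for every $c'\in[0,C]$,
\[
\int_0^C\psi_f(S_c-S_{c'})\,dc\le|F|+2L\sum_{|j|\le S_C}\psi_f(j).
\]
By \eqref{eq:psi} there is a constant $D$ with $2L\sum_{|j|\le s}\psi_f(j)\le\epsilon s+D$ for all $s\ge0$.
As $\E S_C\le C$, the upper limit over $N$ in the lemma is at most $2\epsilon+(\epsilon L+D)/C$.
Let $C\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{Decoupling the Displacement from the Path}

The displacement depends on the path.
However, it is almost invariant under the shift, and this allows us to condition on it.
Let $\mathsf H_k$ be the statement \eqref{eq:main} for $k$ functions.

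\begin{lemma}\label{lem:decouple}
Assume $\mathsf H_k$, and let $h_1,\dots,h_k$ be real with $|h_j|\le1$.
Consider a sequence of tuples $n_1<\dots<n_k$ whose gaps tend to infinity, and a corresponding sequence of events $B$ with $P(B\mathbin{\triangle}T^{-1}B)\to0$.
Then, for each $i$,
\[
\Bigl|\E\Bigl[\Jc_B\prod_{j=1}^kh_j\circ T^{n_j}\Bigr]\Bigr|\le P(B)\,\|\pi h_i\|_\infty+o(1).
\]
\end{lemma}
\begin{proof}
Put $F\defined\prod_jh_j\circ T^{n_j}$, and suppose first that $\pi h_l=0$ for some $l$.
For fixed $s$, stationarity and almost invariance give $\E[\Jc_BF]=\E[\Jc_B\,F\circ T^s]+o(1)$.
Average over $1\le s\le H$ and use the Cauchy--Schwarz inequality:
\begin{align*}
|\E[\Jc_BF]|^2&\le\frac1{H^2}\sum_{s,t=1}^H\E\prod_j\bigl(h_j\circ T^s\cdot h_j\circ T^t\bigr)\circ T^{n_j}+o(1)\\
&\le\frac1{H^2}\sum_{s,t=1}^H\psi_{h_l}(s-t)+o(1).
\end{align*}
The second step is $\mathsf H_k$.
Since $H$ is arbitrary, \eqref{eq:psi} shows that $\E[\Jc_BF]\to0$.

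In general, write $h_j=\pi h_j+(h_j-\pi h_j)$ and expand the product.
By the first part,
\[
\E[\Jc_BF]=\E\Bigl[\Jc_B\prod_j(\pi h_j)\circ T^{n_j}\Bigr]+o(1),
\]
and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(a)}]
We use induction on $k$; the statement $\mathsf H_1$ is trivial.
Let $k\ge2$ and assume $\mathsf H_{k-1}$.
By multilinearity we may take the $f_j$ real with $|f_j|\le1$, and $\pi f_i=0$ for some $i$.
We must show that
\[
\rho\defined\E\prod_{j=1}^kf_j\circ T^{n_j}\longrightarrow0
\]
along every sequence of tuples whose gaps tend to infinity.

Put $N\defined n_k-n_1$.
Passing to subsequences, we may assume that $n_i-n_1\ge N/2$ throughout, or that $n_k-n_i\ge N/2$ throughout.
Time reversal preserves the hypotheses of the theorem and $\mathsf H_{k-1}$, so it suffices to treat the first case.
By stationarity we take $n_1=0$. Then $i\ge2$ and $N/2\le n_i\le N$.

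Fix $C>0$, and for $0\le c\le C$ put
\[
G_c\defined\prod_{j=2}^kf_j\bigl(T^{n_j+S(n_j,c/N)}X\bigr).
\]
Lemma~\ref{lem:shear} gives $\rho=\E[f_1G_c]+o(1)$, uniformly in $c$.
Averaging over $c$ and applying the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:CS}
\rho^2\le\frac1{C^2}\int_0^C\!\!\int_0^C\E[G_cG_{c'}]\,dc\,dc'+o(1).
\end{equation}

Fix $c$ and $c'$.
For vectors $a=(a_2,\dots,a_k)$ and $b=(b_2,\dots,b_k)$ of nonnegative integers, let
\[
B_{a,b}\defined\bigl\{S(n_j,c/N)=a_j,\ S(n_j,c'/N)=b_j\text{ for }2\le j\le k\bigr\}.
\]
These counts are unchanged by the shift unless one of $X_1,X_{n_2+1},\dots,X_{n_k+1}$ is at most $C/N$.
Hence $P(B_{a,b}\mathbin{\triangle}T^{-1}B_{a,b})\le kC/N$.
On $B_{a,b}$ we have
\[
G_cG_{c'}=\prod_{j=2}^kh_j\circ T^{n_j},\qquad h_j\defined f_j\circ T^{a_j}\cdot f_j\circ T^{b_j}.
\]
Lemma~\ref{lem:decouple}, applied to these $k-1$ functions, yields
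\[
|\E[\Jc_{B_{a,b}}G_cG_{c'}]|\le P(B_{a,b})\,\psi_{f_i}(a_i-b_i)+o(1).
\]
Sum this over the finitely many pairs $(a,b)$ with all entries at most $D$.
The remaining events $B_{a,b}$ have total probability at most $P(S(N,C/N)>D)\le C/D$.
Since $D$ is arbitrary,
\[
\E[G_cG_{c'}]\le\E\,\psi_{f_i}\bigl(S(n_i,c/N)-S(n_i,c'/N)\bigr)+o(1).
\]
By bounded convergence we may insert this into \eqref{eq:CS}.
Let $N\to\infty$ and then $C\to\infty$.
Lemma~\ref{lem:spread} shows that $\rho\to0$.
\end{proof}

\begin{remark}[Interarrival Times]
Suppose that exceedance $t$ also carries the time $\Delta_t\ge0$ until the next one.
Let $R_u$ replace $\Delta_{\tau_u(n)},\dots,\Delta_{\tau_u(n+1)-1}$ by their sum, multiplied by a constant that tends to $1$ as $u\downarrow0$.
Assume that the joint law is stationary, ergodic and reproduced by these maps, and that \MIN{} holds.
Then Theorem~\ref{thm:main} holds for $\{(X_t,\Delta_t)\}$.
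Indeed, \eqref{eq:induce} and \eqref{eq:cont} remain valid, so the proof applies unchanged, with time reversal understood as passing from $T$ to $T^{-1}$. \remaend
\end{remark}

%-------------------------------------------------------------------
\section{The Rate of Threshold Estimation}\label{sec:rate}
%-------------------------------------------------------------------

We now show that \MIN{} can be neither dropped nor replaced by a slower rate.
We use the fact that the ergodic laws and the weakly mixing laws form $G_\delta$ subsets of $\cS$.
To see this, let $f$ range over the rational polynomials in the variables $e^{-X_t}$.
The two properties are equivalent, respectively, to
\[
\liminf_{N\to\infty}\Var\Bigl[\frac1N\sum_{n=1}^Nf\circ T^n\Bigr]=0,\qquad
\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\Cov[f,f\circ T^n]^2=0
\]
for all these $f$, and for fixed $N$ both expressions are continuous in $P$.

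\subsection{The Generic Threshold-Stable Process}

\begin{theorem}\label{thm:generic}
There is a dense $G_\delta$ set of laws in $\cS$ that are weakly mixing and satisfy $X_{n_i}-X_0\to0$ in probability along some sequence $n_i\to\infty$.
These laws are not mixing.
\end{theorem}
\begin{proof}
The weakly mixing laws form a dense $G_\delta$ by Theorem~\ref{thm:dense}.
The sets
\[
\mathcal U_i\defined\bigl\{P\in\cS:\ \E[|X_n-X_0|\wedge1]<1/i\text{ for some }n\ge i\bigr\}
\]
are open. By Baire's theorem it suffices to show that they are dense.

Given $P\in\cS$ and a neighborhood of it, use \eqref{eq:close} in case (i) to choose $A$ and $L\ge i$ such that $Q_V$ lies in that neighborhood for every $q$.
The cluster at the origin consists of $q$ copies of a word of length at most $L$, and this length divides $n\defined L!$.
The origin lies in a uniformly chosen copy, so $Q_V(X_n\ne X_0)\le n/q$.
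Thus $Q_V\in\mathcal U_i$ for large $q$.

Under a mixing law, $(X_0,X_n)$ converges in distribution to an independent pair.
This excludes $X_{n_i}-X_0\to0$.
\end{proof}

\subsection{Optimality of the Rate}

\begin{theorem}\label{thm:sharp}
Let $0<a_n\to\infty$.
There is an ergodic $P\in\cS$ with $P(nM_n>a_n)\to0$ for which $\lambda_k\defined\exp(2\pi\mathrm{i}/2^k)$ is an eigenvalue for every $k\in\N$.
Consequently, \eqref{eq:main} fails for every finite cyclic partition.
\end{theorem}
\begin{proof}
We may assume that $a_n\le n/2$.
Let $P_0$ be the law of an independent sequence.
Given the cluster model $P_k$, let $P_{k+1}\defined Q_V$, where $V$ is built from $P_k$ as in case (ii) of Lemma~\ref{lem:couple}, with $q=2$.
At each step we choose first $A$ and then $L$ sufficiently large, as specified below.
By induction, within each cluster of $P_k$ every value has a multiplicity divisible by $2^k$.

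\smallskip
\emph{Step 1: Convergence to an ergodic law.}
Write the set of ergodic laws as a decreasing intersection of open sets $\mathcal G_k\subset\cS$.
Each $P_k$ is ergodic.
We can therefore choose a closed ball $\mathcal B_k\subset\mathcal G_k$ around $P_k$, of radius at most $2^{-k}$, contained in the preceding ball.
We require $P_{k+1}$ to lie in the interior of $\mathcal B_k$, which \eqref{eq:close} permits.
Then $P_k$ converges to an ergodic law $P\in\cS$.

\smallskip
\emph{Step 2: The eigenvalues.}
Under $P_k$, different clusters almost surely have no value in common. Hence
\[
\vartheta\equiv\#\{t<0:\ X_t=X_s\text{ for some }s\ge0\}\pmod{2^k},
\]
so $\lambda_k^\vartheta$ is a function of $X$.
Choose a continuous local function $\phi_k$ with $|\phi_k|\le1$ such that
\begin{equation}\label{eq:phi}
\E_{P_l}|\phi_k-\lambda_k^{\vartheta}|<1/4
\end{equation}
holds for $l=k$.
By \eqref{eq:close} and the last assertion of Lemma~\ref{lem:couple}, each step from $P_l$ to $P_{l+1}$ can preserve the finitely many strict inequalities already obtained.
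So we may require \eqref{eq:phi} for all $l\ge k$.

Under $P_l$, the function $\lambda_k^\vartheta$ is an eigenfunction with eigenvalue $\lambda_k$, because all cluster lengths are divisible by $2^k$.
Thus
\[
\bigl|\E_{P_l}[\bar\phi_k\cdot\phi_k\circ T^n]-\lambda_k^n\bigr|\le1/2\quad\text{for all }n,
\]
and this bound passes to $P$.
By the mean ergodic theorem, $N^{-1}\sum_{n\le N}\lambda_k^{-n}\phi_k\circ T^n$ converges in $L^2(P)$ to a solution of $h\circ T=\lambda_kh$.
The bound gives $|\E[\bar\phi_kh]|\ge1/2$, so $h\ne0$.

\smallskip
\emph{Step 3: The sample minimum.}
Put $p_k(n)\defined P_k(nM_n>a_n)$ and $\epsilon\defined2^{-k}/3$.
We show that we can also require
\begin{equation}\label{eq:pk}
p_{k+1}(n)\le p_k(n)+3\epsilon\quad\text{for all }n.
\end{equation}
Take $A\ge2$ with $2/(A+1)\le\epsilon$, and put $\eta\defined\epsilon e^{-A}/2$.
Let $\ell$ bound the cluster lengths of $P_k$.
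Choose $\Gamma\ge8\ell$ with $\exp(-e^{-A}\Gamma/(8\ell))\le\epsilon$.
These constants do not depend on $L$.
Write $x\defined a_n/n\le1/2$.
By \eqref{eq:couple} with $b=1$,
\begin{equation}\label{eq:short}
P_{k+1}(M_m>x)\le P_k(M_m>x)+2\epsilon\quad\text{for }m\le\eta L.
\end{equation}
For $n\le\eta L$, this gives \eqref{eq:pk}.

For $\eta L<n\le\Gamma L$, apply \eqref{eq:short} with $m=\lfloor\eta L\rfloor$.
If $\eta L\ge1$, then $m\ge\eta n/(2\Gamma)$, and so
\[
p_{k+1}(n)\le P_k\bigl(mM_m>\eta a_n/(2\Gamma)\bigr)+2\epsilon.
\]
This is at most $3\epsilon$ for large $L$, since $P_k$ satisfies \MIN{} and $a_n\to\infty$.

Finally, let $n>\Gamma L$.
The clusters of $P_{k+1}$ have length at most $2\ell L$.
So $X_1,\dots,X_n$ include the first $\lfloor n/(2\ell L)\rfloor-1\ge n/(4\ell L)$ clusters after the one at the origin.
For $0\le v\le1$, \eqref{eq:letter} shows that a cluster of $P_k$ has a letter in $(v,v+x]$ with probability at least $x/(6\ell)$.
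The word $W$ therefore has such a letter with probability at least $\frac12\min\{1,Lx/(6\ell)\}$.
Integrate over $v\in[0,1]$, and note that $v+x<A$ and that the measure $\nu$ of $V$ has mass at most $e^A$.
It follows that a cluster of $P_{k+1}$ has a letter $\le x$ with probability at least $\frac12e^{-A}\min\{1,Lx/(6\ell)\}$.
By independence of the clusters,
\[
p_{k+1}(n)\le\exp\Bigl(-\frac{e^{-A}}{8\ell}\min\Bigl\{\frac nL,\frac{a_n}{6\ell}\Bigr\}\Bigr),
\]
which is at most $\epsilon$ for large $L$.
This proves \eqref{eq:pk}.

The event $\{nM_n>a_n\}$ is open, so \eqref{eq:pk} yields $P(nM_n>a_n)\le p_k(n)+2^{1-k}$ for all $n$ and $k$.
For fixed $k$ we have $p_k(n)\to0$ by \MIN.
Hence $P(nM_n>a_n)\to0$.

\smallskip
For the last assertion, consider a cyclic partition into $d$ sets, and choose $k$ with $\lambda_k^d\ne1$.
An eigenfunction $h$ for $\lambda_k$ with $|h|=1$ satisfies $\pi h=0$.
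Yet $|\E[\bar h\cdot h\circ T^n]|=1$ for all $n$.
\end{proof}

%-------------------------------------------------------------------
\section{Application to a Deterministic Pareto Process}\label{sec:appl}
%-------------------------------------------------------------------

\paragraph{\textit{A Criterion in Calendar Time.}}
For an ergodic model, one bound on pairs of small excesses gives both \MIN{} and $d=1$.
Let $\{(t_j,X_j)\}$ be a simple, stationary and ergodic marked point process on $\R$, with intensity $\kappa\in(0,\infty)$.
Write $Q$ for its law and $P$ for its Palm law, and number the points so that $t_0\le0<t_1$.

We use three standard facts from Palm theory \citep[Chapter~1]{BB}.
The sequence $\{(t_{j+1}-t_j,X_j)\}$ is stationary and ergodic under $P$.
Its law under $Q$ has the positive density $\kappa(t_1-t_0)$ with respect to its law under $P$.
Finally, the number $J(L,u)$ of points in $(0,L]$ with mark at most $u$ has mean $\kappa L\,P(X_0\le u)$, and
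\begin{equation}\label{eq:campbell}
\E_Q[J(J-1)]=2\kappa\,\E_P\sum_{j\ge1}(L-t_j)_+\,\Jc(X_0\le u,\,X_j\le u).
\end{equation}

\begin{corollary}\label{cor:pairs}
In this setting, suppose that $\{X_j\}$ is threshold-stable under $P$.
Suppose also that, for every $c>0$, the count $J=J(L,c/(\kappa L))$ satisfies
\begin{equation}\label{eq:pairs}
\limsup_{L\to\infty}\E_Q[J(J-1)]\le c^2.
\end{equation}
Then $\{X_j\}$ is mixing of all orders under $P$.
\end{corollary}
\begin{proof}
We have $\E_QJ\to c$, and hence $\limsup\Var_QJ\le c$.
Chebyshev's inequality and the bound $\Jc(J=1)\ge J-J(J-1)$ give
\[
\limsup_{L\to\infty}Q(J=0)\le1/c,\qquad\liminf_{L\to\infty}Q(J=1)\ge c-c^2.
\]
Take $L=n/\kappa$.
By the ergodic theorem, the number of points in $(0,L]$ is $n+o(n)$ almost surely.
The $P$-probability that $X_j\le c/n$ for some $|j-n|\le\epsilon n$ is at most $2\epsilon c+o(1)$.
The two laws of the marks are equivalent, so $Q(J\ne S(n,c/n))\to0$.
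Using the equivalence again, the first bound gives \MIN, and the second, with $c=1/2$, gives \eqref{eq:m} for $m=1$.
Now apply Theorem~\ref{thm:main}.
\end{proof}

\paragraph{\textit{The Farey Process.}}
Let $(y_0,y_1)=(a,b)$ be uniform on the triangle $\{0<a,b\le1,\ a+b>1\}$.
Define $\{y_j\}_{j\in\Z}$ by the invertible recursion
\[
y_{j+1}=\Bigl\lfloor\frac{1+y_{j-1}}{y_j}\Bigr\rfloor y_j-y_{j-1},
\]
which is the BCZ map. Put $X_j\defined-2\log y_j$.

We take the following facts from \citet[Theorems~1.1 and~1.2, Section~2.1.2]{AC}.
The sequence $\{y_j\}$ is stationary and ergodic.
Let $\Lambda$ be the lattice generated by $(a,0)$ and $(b,1/a)$, and list its primitive vectors with first coordinate in $(0,1]$ by increasing slope $t_j$, with $t_0=0$.
Then their first coordinates are the $y_j$, and the gaps $t_{j+1}-t_j=1/(y_jy_{j+1})$ have mean $\pi^2/3$.
Thus $\{(t_j,X_j)\}$ is the Palm version of a stationary ergodic marked point process with intensity $\kappa=3/\pi^2$.

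\begin{proposition}\label{prop:farey}
The sequence $\{X_j\}$ is threshold-stable and satisfies \eqref{eq:pairs}.
\end{proposition}
\begin{proof}
The variable $a$ has density $2a$, so $X_0$ is standard exponential.
The lattice $\Lambda$ depends only on $a$ and on $b/a$ modulo $1$, and the latter is uniform and independent of $a$.
Let $s=e^{-u/2}$, condition on $a<s$, and apply the map $(x,y)\mapsto(x/s,sy)$.
This replaces $a$ by $a/s$ and leaves $b/a$ unchanged, so it restores the law of $\Lambda$.
It also preserves the order of the slopes, and so it turns $X$ into $R_uX$.
This proves threshold stability, which here is the self-similarity noted by Athreya and Cheung.

The primitive vectors with positive slope and first coordinate $x\in(0,1]$ are $(x,k/a)$, where $x=ma+kb$, $k\ge1$ and $\gcd(m,k)=1$.
The slope of such a vector is $k/(ax)\ge k$.
Fix $a$ and $k$.
As $b$ runs through $(1-a,1]$, the value $x$ runs through $(k+(m-k)a,\,k+ma]$, with $db=dx/k$.
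Each real number lies in this interval for exactly $k$ consecutive values of $m$.
Of these, $\varphi(k)$ are coprime to $k$, where $\varphi$ is Euler's function.
So for each $k$ the pairs $(a,x)$ have intensity $2k^{-1}\varphi(k)\,da\,dx$.

Both marks are at most $u$ when $(a,x)\in[e^{-u/2},1]^2$, a square of area at most $u^2/4$.
By \eqref{eq:campbell} and the classical relation $\sum_{k\le L}\varphi(k)/k\sim6L/\pi^2$,
\[
\E_Q[J(J-1)]\le\kappa u^2\sum_{k\le L}\frac{\varphi(k)}k(L-k)=(1+o(1))\,\kappa^2u^2L^2.
\]
With $u=c/(\kappa L)$, this is \eqref{eq:pairs}.
\end{proof}

By Corollary~\ref{cor:pairs}, the Farey process is mixing of all orders.
In particular, we recover the mixing theorem of \citet{ABB}.
Since $(X_0,X_1)$ determines the whole path, the process is not $\alpha$-mixing.
So the conclusion of Theorem~\ref{thm:main} cannot be strengthened in that direction.

%-------------------------------------------------------------------
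\section{Conclusion}\label{sec:concl}
%-------------------------------------------------------------------

Threshold invariance is usually invoked to choose a marginal distribution.
Imposed on the whole sequence of exceedances, it also restricts the serial dependence.
If the sequence is ergodic and its minimum locates the threshold at rate $1/n$, then widely separated stretches of exceedances are asymptotically independent, apart from a finite period.
No slower rate guarantees this.

Our two counterexamples are of different kinds.
The laws in Theorem~\ref{thm:sharp} nearly attain the rate but have infinitely many eigenvalues.
Those in Theorem~\ref{thm:generic} are weakly mixing but come with no rate.
We do not know whether weak mixing implies mixing for threshold-stable sequences in which $\{n^\delta M_n\}$ is tight for some $\delta\in(0,1)$.

\begin{thebibliography}{99}

\bibitem[Artiles et al.(2026)]{ABB}
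Artiles, A., Best, A. and Bordignon, M. (2026). Mixing of the BCZ map. arXiv:2610.07347.

\bibitem[Athreya and Cheung(2014)]{AC}
Athreya, J.~S. and Cheung, Y. (2014). A Poincar\'e section for the horocycle flow on the space of lattices. \emph{Int. Math. Res. Not.} 2014, 2643--2690. Numbering as in arXiv:1206.6597.

\bibitem[Baccelli and Br\'emaud(2003)]{BB}
Baccelli, F. and Br\'emaud, P. (2003). \emph{Elements of Queueing Theory}, 2nd ed. Springer.

\bibitem[Balkema and de Haan(1974)]{BdH}
Balkema, A.~A. and de Haan, L. (1974). Residual life time at great age. \emph{Ann. Probab.} 2, 792--804.

\bibitem[Basrak et al.(2018)]{BPS}
Basrak, B., Planini\'c, H. and Soulier, P. (2018). An invariance principle for sums and record times of regularly varying stationary sequences. \emph{Probab. Theory Related Fields} 172, 869--914.

\bibitem[Boca et al.(2001)]{BCZ}
Boca, F.~P., Cobeli, C. and Zaharescu, A. (2001). A conjecture of R.~R.~Hall on Farey points. \emph{J. Reine Angew. Math.} 535, 207--236.

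\bibitem[Cheung and Quas(2024)]{CQ}
Cheung, Y. and Quas, A. (2024). BCZ map is weakly mixing. Preprint.

\bibitem[Davies(1995)]{Davies}
Davies, P.~L. (1995). Data features. \emph{Statist. Neerlandica} 49, 185--245.

\bibitem[Desmettre et al.(2017)]{DKRS}
Desmettre, S., de Kock, J., Ruckdeschel, P. and Seifried, F.~T. (2017). Generalized Pareto processes and liquidity. arXiv:1702.06993.

\bibitem[Dombry and Ribatet(2015)]{DR}
Dombry, C. and Ribatet, M. (2015). Functional regular variations, Pareto processes and peaks over threshold. \emph{Stat. Interface} 8, 9--17.

\bibitem[Ferreira and de Haan(2014)]{FdH}
Ferreira, A. and de Haan, L. (2014). The generalized Pareto process; with a view towards application and simulation. \emph{Bernoulli} 20, 1717--1737.

\bibitem[Halmos(1944)]{Halmos}
Halmos, P.~R. (1944). In general a measure preserving transformation is mixing. \emph{Ann. of Math.} 45, 786--792.

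\bibitem[Hsing(1987)]{Hsing}
Hsing, T. (1987). On the characterization of certain point processes. \emph{Stochastic Process. Appl.} 26, 297--316.

\bibitem[Kabluchko and Schlather(2010)]{KS}
Kabluchko, Z. and Schlather, M. (2010). Ergodic properties of max-infinitely divisible processes. \emph{Stochastic Process. Appl.} 120, 281--295.

\bibitem[Marcus(1978)]{Marcus}
Marcus, B. (1978). The horocycle flow is mixing of all degrees. \emph{Invent. Math.} 46, 201--209.

\bibitem[Mori(1977)]{Mori}
Mori, T. (1977). Limit distributions of two-dimensional point processes generated by strong-mixing sequences. \emph{Yokohama Math. J.} 25, 155--168.

\bibitem[O'Brien et al.(1990)]{OTV}
O'Brien, G.~L., Torfs, P.~J.~J.~F. and Vervaat, W. (1990). Stationary self-similar extremal processes. \emph{Probab. Theory Related Fields} 87, 97--119.

\bibitem[OpenAI(2026)]{OpenAI}
OpenAI (2026). Rokhlin's multiple-mixing problem for one transformation. Preprint, \texttt{github.com/openai/math}.

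\bibitem[Parthasarathy(1961)]{Parth}
Parthasarathy, K.~R. (1961). On the category of ergodic measures. \emph{Illinois J. Math.} 5, 648--656.

\bibitem[Petersen(1983)]{Petersen}
Petersen, K. (1983). \emph{Ergodic Theory}. Cambridge University Press.

\bibitem[Pickands(1975)]{Pickands}
Pickands, J. (1975). Statistical inference using extreme order statistics. \emph{Ann. Statist.} 3, 119--131.

\bibitem[Rokhlin(1948)]{Rokhlin}
Rokhlin, V.~A. (1948). A ``general'' measure-preserving transformation is not mixing. \emph{Dokl. Akad. Nauk SSSR} 60, 349--351.

\bibitem[Stoev(2008)]{Stoev}
Stoev, S.~A. (2008). On the ergodicity and mixing of max-stable processes. \emph{Stochastic Process. Appl.} 118, 1679--1705.

\end{thebibliography}
\end{document}
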